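# Filter First: Constant-Parameter Lookahead Cannot Accelerate Normalized Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

EMA-Nesterov extrapolates a base optimizer along an exponential moving average (EMA) of its past updates. Its accelerated rates are proved for gradient descent, whereas the optimizers it wraps in practice normalize their steps. We ask whether acceleration survives normalization. On convex quadratics it does: wrapped around normalized gradient descent, EMA-Nesterov reaches error $\widetilde O(1/T^2)$ in $T$ steps. On general smooth convex functions it does not. For every constant learning rate, lookahead step size in $[0,1]$ and EMA rate, each tuned to $T$, we construct a function on which all iterates have error $\Omega(1/T)$. The base optimizer alone attains this rate. The obstruction is the order of two operations. Moving the same filter in front of the normalization, which has a small floor, gives a method that is equivalent on quadratics and has error $O(\log^2T/T^2)$ on all smooth convex functions. At EMA rate zero, this method uses exactly the momentum rule that Muon calls "Nesterov".

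## 1 Introduction

Many neural network optimizers rescale their updates, so that the step length says little about the size of the gradient. Yau et al. (2026) propose to accelerate such an optimizer $\mathcal A$ from the outside, by the EMA-Nesterov recursion
$$x^{t+1}=\mathcal A(x^t+\beta m^t),\qquad m^{t+1}=\gamma m^t+(1-\gamma)(x^{t+1}-x^t).$$
They prove accelerated rates when $\mathcal A$ is gradient descent. They report empirical gains when $\mathcal A$ is Adam, SOAP or Muon.

These two settings differ in what the buffer $m^t$ stores. Around gradient descent it accumulates gradients, and around a normalized optimizer it accumulates only their directions. Yau et al. also examine the "Nesterov" option inside Muon (Jordan et al., 2024), which averages gradients before normalizing them, and conclude that it is unrelated to lookahead. This raises two questions. Can the wrapper accelerate a normalized optimizer? Does it matter on which side of the normalization the filter sits?

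We answer both for normalized gradient descent, which is momentum-free Muon on a matrix with one column. Table 1 summarizes the answers.

| Method | Convex quadratics | Smooth convex functions |
|---|---|---|
| EMA-Nesterov around gradient descent (Yau et al., 2026) | $O(T^{-2})$ | $O(T^{-2})$ |
| Normalized gradient descent (Nesterov, 2004) | $O(T^{-1})$ | $O(T^{-1})$ |
| **Normalize, then filter** (Corollary 1, Theorem 1) | $\widetilde O(T^{-2})$ | $\Theta(T^{-1})$ |
| **Filter, then normalize** (Theorem 2) | $\widetilde O(T^{-2})$ | $\widetilde O(T^{-2})$ |

*Table 1: Worst-case error of the best iterate. The last two rows use constant hyperparameters tuned to $T$.*

**Our Contributions.**

- Our main result is that no constant choice of hyperparameters lets EMA-Nesterov improve the worst-case order of normalized gradient descent. This includes the classical lookahead $\gamma=0$. The result uses exact gradients and the standard initialization $m^0=0$.
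- We show that no quadratic can reveal this failure. On quadratics the wrapper is equivalent to a momentum rule placed inside the normalization, and it accelerates.
- We prove that the inner rule accelerates on every smooth convex function. The bound holds for the last iterate and depends only on the initial distance to a solution.

## 2 Understanding Lookahead under Normalization

We minimize a differentiable function $f$ on a Euclidean space. Normalization with floor $\varepsilon\ge0$ is the map
$$N_\varepsilon(g)=\frac{g}{\max\{\|g\|,\varepsilon\}},\qquad N_0(0)=0.$$
For a lookahead step size $\beta\in[0,1]$ and an EMA rate $\gamma\in[0,1)$, we write
$$q=1-\gamma,\qquad \tau=q(1-\beta),\qquad \phi=1-\tau .$$

**Algorithm 1 (EMA-Nesterov around normalized gradient descent).** Given $x^0$ and $\alpha>0$, set $m^0=0$ and iterate
$$
\begin{aligned}
y^t&=x^t+\beta m^t, & u^t&=N_\varepsilon(\nabla f(y^t)),\\
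x^{t+1}&=y^t-\alpha u^t, & m^{t+1}&=\gamma m^t+q(x^{t+1}-x^t).
\end{aligned}
$$

**Algorithm 2 (filter first).** Given $z^0=x^0$ and $\eta>0$, set $b^0=\nabla f(z^0)$ or $b^0=0$ and iterate
$$
\begin{aligned}
g^t&=\nabla f(z^t), & b^{t+1}&=\phi b^t+\tau g^t,\\
d^t&=\beta b^{t+1}+(1-\beta)g^t, & z^{t+1}&=z^t-\eta N_\varepsilon(d^t).
\end{aligned}
$$

The vector $d^t$ is the quasi-hyperbolic momentum of Ma and Yarats (2019).

**Proposition 1.** *Let $f$ be quadratic, $\beta<1$, $\alpha=(1-\beta)\eta$ and $b^0=\nabla f(z^0)$. Define $\bar z^0=z^0$ and $\bar z^{t+1}=\phi\bar z^t+\tau z^t$. Then, for all $t$,*
$$y^t=\beta\bar z^{t+1}+(1-\beta)z^t,\qquad \nabla f(y^t)=d^t .$$
*The same holds with any other map in place of $N_\varepsilon$.*

The proof is in Appendix A. When $\gamma=0$ we have $\beta=\phi$, so $d^t=\phi^2b^t+(1-\phi^2)g^t$. This is Muon's rule as written in the appendix of Yau et al. On quadratics, and up to the initialization of the buffer, Muon's "Nesterov" option is therefore Nesterov's lookahead around momentum-free Muon.

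**Comparison to Existing Results.** Both orders appear in the literature. Tuddenham et al. (2022) and Patitucci and Mokhtari (2026) apply momentum after normalizing, and Gonon et al. (2026) discuss both orders on simple quadratics. Cutkosky and Mehta (2020) and Li et al. (2026) explain the benefit of averaging first through noise reduction. Our separation needs no noise. Parshakova et al. (2026) show that Muon can fail on convex Lipschitz functions, whereas our functions are smooth.

The closest negative result is that of Goujaud et al. (2023): constant-parameter heavy ball accelerates on quadratics but not on all smooth strongly convex functions. We borrow their strategy of prescribing a trajectory and then finding a function that produces it. Our mechanism must be different, since the recursion studied here does accelerate when it receives true gradients.

On the positive side, Gorbunov et al. (2020) accelerate with clipped gradients, using a threshold that lies above the true gradient norm. Kim et al. (2023) obtain accelerated gradient-norm bounds for time-varying methods that apply a nonlinear map after combining gradients. Our analysis of Algorithm 2 uses an energy of the kind studied by Maddison et al. (2018) and Chen et al. (2024), together with a cancellation familiar from optimistic online learning (Wang and Abernethy, 2018).

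## 3 The Order of Filtering and Normalization

### 3.1 A Ratchet in the Loss Landscape

This subsection is motivation and is not used in the proofs.

With true gradients, the work done along a path is the decrease in $f$. With normalized gradients, it is the integral of $-df/\|\nabla f\|$. A trajectory that climbs a steep face and returns to the same level along a shallower one therefore gains energy. If $\beta$ is close to one, friction is weak, and a small difference in slopes sustains the motion indefinitely. We call this a ratchet.

Now add a direction with a gentle slope, as in the river-valley picture of Wen et al. (2024). The ratchet keeps the gradient norm large, and normalization divides the slope of the river by this norm. This cancels the amplification provided by the lookahead. Algorithm 2 avoids the problem because its buffer records how steep each face was.

### 3.2 Convergence Analysis

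**Assumption 1.** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and some minimizer $x^\star$ satisfies $\|x^0-x^\star\|\le R$. We write $f^\star=f(x^\star)$.

**Normalizing first.**

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $L,R,\alpha>0$, $T\ge1$, $\beta\in[0,1]$, $\gamma\in[0,1)$ and $0\le\varepsilon\le cLR/T$. Then there are $f$ and $x^0$ satisfying Assumption 1, in dimension $O(T)$, for which Algorithm 1 has*
$$\min\{f(y^t),f(x^{t+1})\}-f^\star\ \ge\ c\,\frac{LR^2}{T}\qquad\text{for all }0\le t<T .$$

The proof is in Appendix B.1. The order is tight. With $\beta=\varepsilon=0$ and $\alpha=R/\sqrt T$, the best iterate has error at most $LR^2/(2T)$ (Nesterov, 2004, Lemma 3.2.1 and the proof of Theorem 3.2.2).

**Filtering first.**

**Theorem 2.** *Let Assumption 1 hold. Let $T\ge2$ and $J=2\log T$, and suppose that $qT\ge800J^2$. Choose*
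$$\beta=1-\frac{200J^2}{qT},\qquad \eta=\frac{200JR}{T},\qquad \varepsilon=(1-\beta)L\eta .$$
*Then Algorithm 2, with either initialization, satisfies for every $t\ge T$*
$$f(z^t)-f^\star\le\frac{3L\eta^2}{q}=O\!\left(\frac{LR^2\log^2T}{(1-\gamma)T^2}\right).$$

**Corollary 1.** *Suppose in addition that $f$ is quadratic. Run Algorithm 1 with the same $\beta$, with $\alpha=(1-\beta)\eta$, and with any $\varepsilon\in[0,L\alpha]$. Then*
$$\min_{t\le2T}f(y^t)-f^\star=O\!\left(\frac{LR^2\log^4T}{(1-\gamma)T^2}\right).$$

Both proofs are in Appendix B.2. For fixed $\gamma$ and large $T$, the floor in Theorem 2 is $\widetilde O(LR/T^2)$, so Theorem 1 also applies to it. Thus two algorithms with the same filter and the same normalization are equivalent on all quadratics, yet their worst-case errors differ by a factor $\Omega(T/\log^2T)$.

### 3.3 Scope of the Results

Theorem 1 extends to momentum-free Muon, with the exact polar factor, on matrices with any number of columns. Apply the hard function to the first column. The gradient then has rank one, so its reduced polar factor is its normalization.

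The theorem concerns constant hyperparameters and a base optimizer without its own momentum. It leaves room for constant-factor gains such as those measured by Yau et al. We do not prove a lower bound for arbitrary schedules, and we do not know whether Theorem 2 holds with $\varepsilon=0$. The numerical constants have not been optimized.

## 4 Conclusion

The worst-case benefit of EMA-Nesterov depends on the base optimizer. With constant hyperparameters, normalization preserves its acceleration on quadratics and removes it on smooth convex functions, whatever the EMA rate. Applying the same filter before the normalization restores the accelerated rate up to logarithms.

## A Reduction of Both Algorithms into Filter Form

In Algorithm 1, $m^{t+1}=\phi m^t-q\alpha u^t$ and $y^{t+1}=y^t-\alpha u^t+\beta m^{t+1}$. Hence
$$y^{t+1}-y^t=-\alpha u^t-\alpha\beta q\sum_{i\le t}\phi^{t-i}u^i. \tag{1}$$
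Put $k_l=1+\beta q\sum_{i=0}^{l-1}\phi^i$ for $l\ge0$. Summing (1) gives
$$y^t=x^0-\alpha\sum_{i<t}k_{t-i}u^i,\qquad x^{t+1}=x^0-\alpha\sum_{i\le t}k_{t-i}u^i. \tag{2}$$
The sequence $k_l$ is nondecreasing and concave. With the convention $1/0=\infty$, it satisfies
$$k_{l+1}=\phi k_l+q,\qquad 1\le k_l\le\min\{1/(1-\beta),\,1+ql\}. \tag{3}$$

**Proof of Proposition 1.** Suppose that both algorithms have used the same normalized directions $u^0,\dots,u^{t-1}$. Then
$$z^t=x^0-\eta\sum_{i<t}u^i,\qquad \bar z^{t+1}=x^0-\eta\sum_{i<t}(1-\phi^{t-i})u^i.$$
Since $\alpha k_l=\eta(1-\beta\phi^l)$, equation (2) gives $y^t=\beta\bar z^{t+1}+(1-\beta)z^t$. The gradient is affine, so $b^{t+1}=\nabla f(\bar z^{t+1})$ and $d^t=\nabla f(y^t)$. The next directions therefore agree, which completes the induction. $\square$

## B Convergence Proofs

**Notation.** We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The *gap* of a function at a point is its value there minus its minimum.

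### B.1 Normalizing First

By rescaling, assume $L=R=1$. Define
$$M=\min\{1/(1-\beta),\,1+qT\}.$$
By (3), $k_l\le M$ for $l\le T$, and $k_l\le6M$ for $l\le6T$.

We will prescribe unit vectors $u^0,\dots,u^{T-1}$, which determine $y^t$ and $x^{t+1}$ through (2). We then construct $f$ such that
$$\nabla f(y^t)=\Gamma_tu^t,\qquad \Gamma_t\ge c/T\qquad(0\le t<T). \tag{4}$$
Since $\varepsilon\le c/T$, induction shows that Algorithm 1 follows the prescribed trajectory.

The function $f$ will be a sum of at most two blocks acting on orthogonal subspaces. Each block is convex and 1-smooth, and starts within distance $1/2$ of one of its minimizers. Assumption 1 then holds, and the gaps add. Within the description of a block, $x^t$, $y^t$ and $u^t$ denote components in its subspace.

#### The river block

For $0<\sigma\le1/4$, take the function on $\mathbb R$ equal to $y^2/2$ for $|y|\le\sigma$ and to $\sigma|y|-\sigma^2/2$ otherwise. Start at $1/2$, and suppose that
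$$0\le u^t\le\frac1{4\alpha MT}. \tag{5}$$
By (2), all points $y^t,x^{t+1}$ with $t<T$ lie in $[1/4,1/2]$. There the derivative is $\sigma$ and the gap is at least $\sigma/8$.

#### The oscillation block

Let $e_0,e_1,\dots$ be orthonormal. Put $w_j=(e_j-e_{j+1})/\sqrt2$ and $\bar\alpha=\min\{\alpha,1/2\}$. For a weight $\omega\in(0,1]$, prescribe
$$u^t=\omega w_t,\qquad x^0=\bar\alpha\omega e_0/\sqrt2 .$$

**Lemma 1.** *We have $\langle w_t,y^t\rangle\ge\bar\alpha\omega/2$, and $\langle w_j,y^t\rangle\le0$ for $j\ne t$. Moreover, $\langle w_{t+1},x^{t+1}\rangle=\alpha\omega/2$.*

*Proof.* Let $\bar k_l=k_l$ for $l\ge1$ and $\bar k_l=0$ for $l\le0$. This sequence is nondecreasing, and it is concave on $l\ge0$. For $j\ge1$, equation (2) gives
$$\langle w_j,y^t\rangle=\tfrac{\alpha\omega}2\big(\bar k_{t-j+1}-2\bar k_{t-j}+\bar k_{t-j-1}\big).$$
This is zero for $t<j$, at least $\alpha\omega/2$ for $t=j$, and nonpositive for $t>j$. For $j=0$,
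$$\langle w_0,y^t\rangle=\tfrac\omega2\big(\bar\alpha-2\alpha\bar k_t+\alpha\bar k_{t-1}\big),$$
which equals $\bar\alpha\omega/2$ at $t=0$ and is nonpositive afterwards. The last claim follows from $x^{t+1}=y^t-\alpha\omega w_t$. $\square$

The block is the function
$$\tfrac12\sum_{j=0}^T\mu_j\langle w_j,y\rangle_+^2,\qquad 0\le\mu_j\le\tfrac12 .$$
It is convex and minimized at $0$. It is 1-smooth because $\sum_jw_jw_j^\top\preceq2I$. By Lemma 1, its gradient at $y^t$ is $\mu_t\langle w_t,y^t\rangle w_t$. We can therefore choose the $\mu_t$ so that this gradient equals $\Gamma_t\omega w_t$, for any prescribed numbers
$$0<\Gamma_t\le\bar\alpha/4. \tag{6}$$

#### The ratchet block

Take orthonormal vectors $e_*$, $e_j$ and $e'_j$ for $j\ge0$. Only $O(T)$ of them will be used. Define
$$p_j=e_j+e'_{\lceil j/2\rceil},\qquad v_0=p_0-p_1+2e_*,\qquad v_j=2p_j-p_{j-1}-p_{j+1}\quad(j\ge1).$$
Then $\|v_j\|^2=8$ for every $j$. We divide time into phases of $n$ steps, and use direction $v_j$ throughout phase $j$.

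**Lemma 2.** *There is a universal $\nu\in(0,1/2)$ with the following property. Let $n$ be an integer with*
$$1/\nu\le qn\le\nu M. \tag{7}$$
*Let $s\in(0,1]$, $\rho=s\alpha\beta qn^2/\sqrt8$ and $0<G\le\rho/(300n)$. Choose weights $s_j\in[(1-\nu qn/M)s,\ s]$, and prescribe*
$$x^0=\rho p_0,\qquad u^t=s_jv_j/\sqrt8\quad\text{for }jn\le t<(j+1)n .$$
*Then there is a convex 1-smooth function with these properties:*

1. *It has a minimizer within distance $3\rho$ of $x^0$.*
2. *For $t<T$ in phase $j$, its gradient at $y^t$ is $G_jv_j/\sqrt8$. Here $G_j\in[2G,3G]$ depends continuously on the weights.*
3. *For $t<T$, its gap at $y^t$ and at $x^{t+1}$ is at least $G\rho/8$.*

*Proof.* Condition (7) gives $M\ge\nu^{-2}$. It follows that $\beta\ge1/2$, $n\tau\le\nu$ and $1/\nu\le n\le T$. We continue the prescribed trajectory to time $6T$, using weight $s$ in phases that start at or after time $T$. All constants in $O(\cdot)$ are universal, and $\nu$ is taken small enough for each comparison below.

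*Step 1: the frictionless trajectory.* Let $Y$ solve $Y''=-v_j$ on $[j,j+1]$, with $Y(0)=p_0$ and $Y'(0)=0$. Put $p_{-1}=p_0$. For $r\in[0,1]$,
$$Y(j+r)=\tfrac{(1-r)^2}2p_{j-1}+\big(\tfrac12+r-r^2\big)p_j+\tfrac{r^2}2p_{j+1}-\psi(j+r)e_* , \tag{8}$$
where $\psi(\theta)=\theta^2$ for $\theta\le1$ and $\psi(\theta)=2\theta-1$ for $\theta\ge1$. Define
$$c_j=\langle v_j,Y\rangle,\qquad \Lambda_0=c_0+2,\qquad \Lambda_j=c_j-\tfrac12\quad(j\ge1).$$

The nonzero products $\langle v_j,p_i\rangle$ with $i\ge0$ are as follows.

- For odd $j$, they are $-1,-2,3$ at $i=j-2,j-1,j$.
- For even $j\ge2$, they are $3,-2,-1$ at $i=j,j+1,j+2$.
- For $j=0$, they are $2,-2,-1$ at $i=0,1,2$.

Substitution in (8) gives the following values for $r\in[0,1]$. The two inequalities are equalities at $r=0$.

| Phase and time | $\Lambda_j$ | $\Lambda_{j-1}$ | $\Lambda_{j+1}$ |
|---|---|---|---|
| $j=0$, $\theta=r$ | $4(1-r^2)$ | none | $-\frac52(1-r^2)$ |
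| $j$ odd, $\theta=j+r$ | $r(5-4r)$ | $\le-2r$ | $(3r^2-1)/2$ |
| $j\ge2$ even, $\theta=j+1-r$ | $r(5-4r)$ | $(3r^2-1)/2$ | $\le-2r$ |

Note that $r(5-4r)-(3r^2-1)/2=(1-r)(1+11r)/2$. Also, $\langle v_i,p_l\rangle\le0$ for all distinct $i,l\ge0$. Consequently, on $[j,j+1]$,
$$\Lambda_j\ge0,\qquad \Lambda_i\le-\tfrac12\ \ \text{if }|i-j|\ge2,\qquad \Lambda_j-\Lambda_{j\pm1}\ge\tfrac12|\theta-\theta_\pm|. \tag{9}$$
Here $\theta_-=j$ and $\theta_+=j+1$, and the last difference vanishes at $\theta_\pm$. Each $\Lambda_i$ is continuously differentiable, with $|\Lambda_i''|\le8$ almost everywhere.

*Step 2: the actual trajectory.* Let $\widehat Y$ interpolate the values $\widehat Y(t/n)=y^t/\rho$ linearly, and put $\hat c_j=\langle v_j,\widehat Y\rangle$. We consider the phases with $jn<T$.

First suppose that all weights equal $s$. By (1), on the interval $(t/n,(t+1)/n)$,
$$\widehat Y'=-\frac{v_{\lfloor t/n\rfloor}}{\beta qn}-\frac1n\sum_{i\le t}\phi^{t-i}v_{\lfloor i/n\rfloor}. \tag{10}$$
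We have $\langle v_j,v_i\rangle=0$ for $|i-j|>3$. Thus $\hat c_j'$ and $c_j'$ both vanish before time $j-3$. Up to time $j+5$, every term of (10) that contributes to $\hat c_j'$ has $1-\phi^{t-i}\le8n\tau\le8\nu$. Comparing (10) with $Y'(\theta)=-\int_0^\theta v_{\lfloor r\rfloor}\,dr$ and integrating gives
$$\hat c_j'=c_j'+O(\nu)\ \text{ a.e.},\qquad \hat c_j=c_j+O(\nu)\qquad\text{on }[0,j+5]. \tag{11}$$

For $j\ge1$, telescoping gives $\sum_i\langle v_j,v_i\rangle=0$. By (2) and the recursion in (3), after time $j+4$ each step multiplies $\hat c_j-\hat c_j(0)$ by $\phi$. Hence, after time $j+5$, the value of $\hat c_j$ lies between $\hat c_j(j+5)=O(\nu)$ and $\hat c_j(0)=\langle v_j,p_0\rangle\le0$.

For $j=0$, equation (11) gives $\hat c_0'=-4+O(\nu)<0$ on $(4,5)$. Each later step multiplies this derivative by $\phi$. In summary, on $[j+5,6T/n]$,
$$\hat c_j\le O(\nu)\quad(j\ge1),\qquad \hat c_0\le-6+O(\nu). \tag{12}$$

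Now allow general weights. They change $\langle v_j,u^t\rangle$ by $O(s\nu qn/M)$ during at most $7n$ steps. By (2) and $k_l\le6M$, the resulting change in $\hat c_j$ is
$$O\!\left(\frac{\alpha Mn}{\rho}\cdot\frac{s\nu qn}{M}\right)=O(\nu).$$
By (1), the change in $\hat c_j'$ is $O(\nu qn/M)=O(\nu)$. So (11) and (12) remain valid.

*Step 3: choosing the slopes.* Put $\theta_i=i-1/(2n)$ for $i\ge1$. Every iteration time $t/n$ is at distance at least $1/(2n)$ from these switching times.

For $j\ge1$, define $\ell_j(y)=a_j\langle v_j,y\rangle-a_j'$ by the two conditions
$$\ell_j(\widehat Y(\theta_i))=\begin{cases}0,&i\text{ odd},\\ 1,&i\text{ even},\end{cases}\qquad i\in\{j,j+1\}.$$
By (11) and the table, $a_j=1+O(\nu)$ and $a_j'=\frac12+O(\nu)$. Both depend continuously on the weights. For $j=0$, take $a_0=1$ and require $\ell_0(\widehat Y(\theta_1))=0$, so that $a_0'=-2+O(\nu)$.

We claim that for every $t<T$ in phase $j$,
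$$\ell_j(y^t/\rho)\ge-\tfrac1{20},\qquad \ell_j(y^t/\rho)-\ell_i(y^t/\rho)\ge\tfrac1{16n}\quad(i\ne j). \tag{13}$$
The first inequality and the case $|i-j|\ge2$ follow from (9), (11) and (12).

Let $i=j\pm1$. If $t/n$ is at distance at least $1/64$ from the common endpoint of the two phases, the difference is at least $1/128-O(\nu)$. This suffices because $n\ge1/\nu$.

Within distance $1/64$ of that endpoint, (9) and the bound on second derivatives show that $\Lambda_j-\Lambda_i$ increases at rate at least $1/4$ in the direction of phase $j$. By (11), $(\ell_j-\ell_i)\circ\widehat Y$ increases at rate at least $1/8$ in that direction. It vanishes exactly at the switching time, so it is at least $1/(16n)$ at $t/n$. This proves (13).

*Step 4: smoothing.* We smooth a maximum of affine functions by infimal convolution, as in Guzmán and Nemirovski (2015). Let
$$h(y)=G\rho\max\Big\{-\tfrac14,\ \max_{j:\,jn<T}\ell_j(y/\rho)\Big\},\qquad \tilde h(y)=\min_z\Big\{h(z)+\tfrac12\|y-z\|^2\Big\}.$$
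The Moreau envelope $\tilde h$ is convex and 1-smooth, and has the same minimum and minimizers as $h$. Also, $\nabla\tilde h(y)=g$ whenever $g\in\partial h(y-g)$.

Piece $j$ of $h$ has gradient $Ga_jv_j$, whose norm $G_j$ lies in $[2G,3G]$. A displacement of length at most $3G$ changes the difference of two pieces by at most $18G^2\le G\rho/(16n)$. By (13), piece $j$ is therefore still maximal at $y^t-Ga_jv_j$. This proves property 2.

At $y=-2\rho e_*$, every $\ell_j(y/\rho)$ is below $-1/4$. This point is a minimizer, and its distance from $x^0$ is $\sqrt6\rho$. This proves property 1.

Finally, $\tilde h(y)\ge G\rho\,\ell_j(y/\rho)-G_j^2/2$ for all $y$. By (13), the gap at $y^t$ is at least $G\rho/5-9G^2/2$. At $x^{t+1}$ this lower bound decreases by at most $3G\alpha s=O(\nu)G\rho$. Both bounds exceed $G\rho/8$, which proves property 3. $\square$

#### Proof of Theorem 1

Fix $\nu$ from Lemma 2. We distinguish five cases.

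**Case 1: $\alpha>1/2$.** Use the oscillation block alone, with $\omega=1$ and all $\mu_j=1/2$. By Lemma 1, all gaps are at least $1/64$ and $\Gamma_t\ge1/8$.

From now on $\alpha\le1/2$, so $\bar\alpha=\alpha$.

**Case 2: $M\le4/\nu^2$.** Use a river with $\sigma=1/(16MT)$. If $\sigma\ge\alpha/4$, use it alone. Otherwise add an oscillation block with $\omega=\sqrt{1-(4\sigma/\alpha)^2}$ and $\Gamma_t=\alpha/4$. In both situations the river component of $u^t$ is at most $4\sigma/\alpha$, which is (5). All gaps are at least $\sigma/8$, and $\Gamma_t\ge\sigma$.

In the remaining cases $M>4/\nu^2$. Set
$$n_0=\lceil1/(\nu q)\rceil,\qquad n_1=\lfloor\nu M/q\rfloor,\qquad \rho(n)=\alpha\beta qn^2/\sqrt8 .$$
Then $qn_0\le2/\nu\le\nu M/2\le qn_1$, and every integer $n\in[n_0,n_1]$ satisfies (7).

**Case 3: $\rho(n_1)\le1/6$.** Take $n=n_1$, $s=1$ and $G=\rho/(300n)$, so that $G\ge\nu\alpha M/3600$. Use a river with $\sigma=\nu^2/(14400T)$. If $\sigma>\nu G$, use it alone.

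Otherwise add the ratchet. Condition (4) requires its weights to satisfy
$$s_j=\frac{G_j}{\sqrt{G_j^2+\sigma^2}}\qquad(jn<T).$$
By Lemma 2, the right sides are defined and continuous when all these weights lie in $[1-\nu^2/2,1]$. Since $G_j\ge2G$ and $\sigma\le\nu G$, they take values in the same interval. Brouwer's fixed-point theorem gives a solution.

In both situations the river component of $u^t$ is at most $\sigma/(\nu G)\le1/(4\alpha MT)$. Thus (5) holds, all gaps are at least $\sigma/8$, and $\Gamma_t\ge\sigma$.

**Case 4: $\rho(n_0)\le1/6<\rho(n_1)$.** Take the largest $n$ with $\rho(n)\le1/6$. Then $\rho(n)\ge1/24$. Use the ratchet alone, with $s_j=s=1$ and $G=\rho/(300n)$. Since $n\le T$, both the gap bound $G\rho/8$ and the bound $\Gamma_t\ge2G$ are at least a universal constant times $1/T$.

**Case 5: $\rho(n_0)>1/6$.** Take $n=n_0$ and $s_j=s=1/(6\rho(n_0))$, so that $\rho=1/6$. Use the ratchet with $G=\nu\rho/(300n)$. Since $qn_0\le2/\nu$, we have $G\le s\alpha/300$.

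Add an oscillation block with $\omega=\sqrt{1-s^2}$ and with $\Gamma_t=G_j/s$ in phase $j$. These numbers satisfy (6), so $\nabla f(y^t)=\Gamma_tu^t$. Again $G\rho/8$ and $\Gamma_t\ge2G$ are at least a universal constant times $1/T$.

Taking $c$ to be the smallest of the constants in the five cases proves the theorem. $\square$

### B.2 Filtering First

In this subsection $u^t=N_\varepsilon(d^t)$ and $F_t=f(z^t)-f^\star$. Put $D=\eta/\tau$ and $\delta=L\eta^2/q$. The parameters of Theorem 2 satisfy
$$\tau T=200J^2,\qquad \tau\le\tfrac14,\qquad D=R/J,\qquad D\varepsilon=\delta .$$
Define
$$K_t=\max_{\|u\|\le1}\Big\{D\langle d^t,u\rangle-\tfrac\delta2\|u\|^2\Big\},\qquad B_t=F_{t+1}-F_t+\eta\langle g^t,u^t\rangle .$$
The maximum is attained at $u^t$. We have $K_t\ge0$ and $D\|d^t\|\le K_t+\delta/2$. Convexity and smoothness give $0\le B_t\le\frac\delta2\|u^t\|^2$.

Our Lyapunov function is
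$$E_t=F_{t+1}-\phi B_t+K_t+\delta .$$
It satisfies
$$F_{t+1}+K_t+\tfrac\delta2\le E_t\le F_{t+1}+K_t+\delta. \tag{14}$$

**Step 1: the energy decreases.** For $t\ge1$, write $\Delta g=g^t-g^{t-1}$ and $\Delta u=u^t-u^{t-1}$. The updates give
$$Dd^t=\phi Dd^{t-1}+\eta g^t+\tfrac{\phi\eta}q\Delta g. \tag{15}$$
Smooth convex functions satisfy $F_{t-1}\ge F_t+\eta\langle g^t,u^{t-1}\rangle+\|\Delta g\|^2/(2L)$. Equivalently, $\eta\langle\Delta g,u^{t-1}\rangle\le-B_{t-1}-\|\Delta g\|^2/(2L)$. Young's inequality then yields
$$\eta\langle\Delta g,u^t\rangle\le-B_{t-1}+\tfrac{L\eta^2}2\|\Delta u\|^2 .$$
Strong concavity in the definition of $K_{t-1}$ gives
$$D\langle d^{t-1},u^t\rangle-\tfrac\delta2\|u^t\|^2\le K_{t-1}-\tfrac\delta2\|\Delta u\|^2 .$$
Take the inner product of (15) with $u^t$ and insert these two bounds. The terms in $\|\Delta u\|^2$ cancel. Using $q\le1$, we obtain
$$K_t\le\phi K_{t-1}-\tfrac{\tau\delta}2\|u^t\|^2+F_t-F_{t+1}+B_t-\phi B_{t-1}.$$
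Since $B_t-\frac{\tau\delta}2\|u^t\|^2\le\phi B_t$, it follows that
$$E_{t+1}\le E_t-\tau K_t\qquad(t\ge0). \tag{16}$$

Because $\eta\le R/4$ and $\|d^0\|\le\|g^0\|\le LR$, both $F_1$ and $K_0$ are at most $LR^2$. Therefore $2E_0/\delta\le T^2=e^J$. With $E_T\ge\delta/2$, we conclude that
$$\tau\sum_{t<T}\frac{K_t}{E_t}\le\log\frac{E_0}{E_T}\le J. \tag{17}$$

**Step 2: alignment with the solution.** Define
$$W_t=\beta\langle b^{t+1},z^t-x^\star\rangle+(1-\beta)F_t .$$
Convexity gives $W_0\ge0$ and $W_t\le\langle d^t,z^t-x^\star\rangle$. It also gives
$$\langle b^{t+2},z^{t+1}-x^\star\rangle\ge\phi\langle b^{t+1},z^t-x^\star\rangle-\phi\eta\langle b^{t+1},u^t\rangle+\tau F_{t+1}$$
and
$$\eta\beta\langle b^{t+1},u^t\rangle\le\eta\|d^t\|-(1-\beta)(F_t-F_{t+1}).$$
Combining these inequalities and then using (14), we get
$$W_{t+1}\ge\phi W_t+\tau\big(F_{t+1}-D\|d^t\|\big)\ge\phi W_t+\tau\big(E_t-2K_t-\tfrac32\delta\big).$$

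Suppose, for a contradiction, that $E_{T-1}\ge3\delta$. Then $E_t\ge3\delta$ for all $t<T$, and
$$W_{t+1}\ge\phi W_t+\tau\big(\tfrac12E_t-2K_t\big)\qquad(t<T). \tag{18}$$

**Step 3: the iterates stay near the solution.** Let $V_t=2E_t+(W_t)_-$. If $W_{t+1}\ge0$, then $V_{t+1}\le V_t$. If $W_{t+1}<0$, then (16) and (18) give $V_{t+1}\le(1-\tau/4)V_t$. Since $V_0=2E_0$ and $V_T\ge2E_T$, the number $n_-$ of indices $t\le T$ with $W_t<0$ satisfies
$$\tau n_-\le4J .$$

Put $r_t=\|z^t-x^\star\|/D$ and $\xi_t=\langle u^t,z^t-x^\star\rangle/D$. Then $r_0\le J$, $|\xi_t|\le r_t$ and
$$r_{t+1}^2\le r_t^2-2\tau\xi_t+\tau^2. \tag{19}$$
If $\xi_t\ge0$, then $r_t^2$ increases by at most $\tau^2$. Otherwise $W_t<0$, and $r_t$ increases by at most $\tau$. Since $\tau^2T\le50J^2$, for $t\le T$ we have
$$r_t\le\sqrt{J^2+\tau^2T}+\tau n_-\le12J .$$
Summing (19) now gives
$$\tau\sum_{t<T}(\xi_t)_+\le\tfrac{51}2J^2+12J\tau n_-\le74J^2. \tag{20}$$

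**Step 4: the contradiction.** Let $\chi_t=(W_t)_+/E_t$. We have $W_t\le\max\{D\|d^t\|,\delta\}\,\xi_t$, so $\chi_t\le(\xi_t)_+$ for $t<T$. Also, $\chi_T\le r_T\le12J$.

If $W_t<0$, then $\chi_{t+1}\ge\chi_t$. If $W_t\ge0$, then (18) and $E_{t+1}\le E_t$ give
$$\chi_{t+1}-\chi_t\ge\frac\tau2-\tau\chi_t-2\tau\frac{K_t}{E_t}.$$
Summing over $t<T$ and using (17) and (20), we find
$$100J^2=\frac{\tau T}2\le\frac{\tau n_-}2+12J+74J^2+2J\le90J^2,$$
which is impossible. Hence $E_{T-1}<3\delta$. By (14) and (16), $F_t\le3\delta$ for all $t\ge T$. This proves Theorem 2. $\square$

**Proof of Corollary 1.** First let $\varepsilon=L\alpha$, the floor of Theorem 2. By Proposition 1, $y^{2T}$ is a convex combination of $z^0,\dots,z^{2T}$. The points with index below $T$ have total weight at most $\phi^T\le e^{-200J^2}$, and gaps at most $e^J\delta$. The other points have gaps at most $3\delta$. Thus $f(y^{2T})-f^\star\le4\delta$.

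A run with a smaller floor agrees with this run up to and including the first point $y^t$ with $\|\nabla f(y^t)\|<L\alpha$. If there is no such $t\le2T$, the preceding bound applies. Otherwise, $y^t$ is a convex combination of points within distance $2\eta T$ of $x^0$, and convexity gives
$$f(y^t)-f^\star\le L\alpha(R+2\eta T)=O\!\left(\frac{LR^2J^4}{qT^2}\right).\qquad\square$$
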